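# Parallel Burrows–Wheeler and Lempel–Ziv Construction in Sublinear Work for Packed Texts over Small Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give deterministic parallel algorithms for indexing and compressing a text of length $n$ that is packed into $\Theta(\log n)$-bit words and whose alphabet size $\sigma$ satisfies $\log\sigma=O(\sqrt{\log n})$. We construct the Burrows–Wheeler transform and an FM-index in $O(n\log\sigma/\sqrt{\log n})$ work, $O(\log^2 n)$ depth and $O(n\log\sigma)$ bits of space. We compute the exact LZ77 factorization in $O(n\log\sigma\log\log n/\sqrt{\log n})$ work and polylogarithmic depth. For constant alphabets both work bounds are $o(n)$. To our knowledge, all earlier polylogarithmic-depth algorithms for these problems take $\Omega(n)$ work.

## 1 Introduction

The *Burrows–Wheeler transform* (BWT) [6] and the *LZ77 factorization* [25] underlie most compressed text indexes and many compressors. The BWT is also a main reason for building wavelet trees, since an FM-index [12] is usually stored as a wavelet tree over it. Shun [27] showed how to build wavelet trees in polylogarithmic depth, and later used word packing to make the work sublinear for small alphabets [28]. That speeds up only the last step of building the index. The known parallel algorithms for the BWT, and for LZ77, spend at least constant work per symbol, although a binary text fills only $O(n/\log n)$ words. Sequentially, Kempa and Kociumaka solve both problems in $O(n\log\sigma/\sqrt{\log n})$ time [20, 21].

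This paper obtains sublinear work and polylogarithmic depth together. Throughout, the text is packed and $\log\sigma=O(\sqrt{\log n})$. Our first algorithm, *levelBWT*, computes the BWT in $O(n\log\sigma/\sqrt{\log n})$ work, $O(\log^2 n)$ depth and $O(n\log\sigma)$ bits. This matches the sequential bound of [20], and lowers the work of the previous parallel algorithm in this space [14] by a factor of $\log_\sigma n$.

Our second algorithm, *levelLZ*, computes LZ77 in $O(n\log\sigma\log\log n/\sqrt{\log n})$ work and polylogarithmic depth. The sequential algorithm [21] queries an index once per factor, and each query depends on the previous answer. Parallel algorithms avoid this dependence by finding the longest previous match at all $n$ positions. We show how to determine all $n$ of these values, in packed or implicit form, within the stated work. The work of levelLZ is a factor $\log\log n$ above the sequential bound, and the exponent in its depth is large.

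Finally, we extend levelBWT to build a complete FM-index within the same bounds. All algorithms are deterministic and use no concurrent writes. We have not implemented them.

## 2 Preliminaries

We use the work-depth model [18] with concurrent reads and exclusive writes. Words have $\Theta(\log n)$ bits and support the usual arithmetic and Boolean operations. Logarithms are binary, and $n$ exceeds a suitable constant.

**Texts.** The input $T[0..n)$ is over $[0,\sigma)$, with $\sigma\ge2$, and is stored with $\lambda=\lceil\log\sigma\rceil$ bits per symbol. Put
$$N=n\lambda/\log n,\qquad \kappa=\lceil\sqrt{\log n}\rceil .$$
The text fills $\Theta(N)$ words, and our assumption on the alphabet is $\lambda=O(\kappa)$.

As usual, $T[n-1]$ is a sentinel that is smaller than every other symbol. We read $T$ cyclically, so $T[i..]$ is an infinite string. The *lexicographic order* of positions is the order of these strings. The suffix array $\mathrm{SA}$ lists the positions in this order, the *rank* of a position is its index in $\mathrm{SA}$, and $\mathrm{BWT}[x]=T[\mathrm{SA}[x]-1]$. We write $\mathrm{lcp}(i,j)$ for the length of the longest common prefix of $T[i..]$ and $T[j..]$, and $\mathrm{lcs}(i,j)$ for that of the longest common suffix of $T[..i)$ and $T[..j)$. A string that occurs at two different positions cannot contain the sentinel, so neither occurrence wraps around.

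The *longest previous factor* is $\mathrm{LPF}[i]=\max_{0\le j<i}\mathrm{lcp}(i,j)$, with $\mathrm{LPF}[0]=0$. The function $e(i)=i+\mathrm{LPF}[i]$ is non-decreasing. LZ77 starts a factor at position 0, and a factor starting at $i$ has length $\max(1,\mathrm{LPF}[i])$. It is reported as a symbol if $\mathrm{LPF}[i]=0$. Otherwise it is reported as a length and a *source*, which is a position $j<i$ attaining the maximum. There are $O(N)$ factors [25].

**Parameters.** Let $h=\lceil\kappa/\lambda\rceil$ and $k=h\lambda$, so that $\kappa\le k=O(\kappa)$. Let $g$ be the largest integer with $k2^g\le\frac1{40}\log n$, and let $\tau=h2^g$. Then
$$2^g=\Theta(\kappa),\qquad n/\tau=\Theta(N),\qquad 2^{\tau\lambda}\le n^{1/40}.$$
Let $q=\lceil\log^6n\rceil$, and let $\Lambda$ be the least multiple of $\tau$ that is at least $2q^2$.

A string is *periodic* if it has a period of at most $\tau/3$. We use the following consequence of the Fine–Wilf theorem [13].

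> **(P)** If two periodic substrings overlap in at least $2\tau/3$ positions, then they and their union have the same shortest period.

**Standard tools.** Prefix sums, filtering, merging, and building a constant-time range-minimum structure take linear work and $O(\log n)$ depth [18]. Comparison sorting of $m$ items takes $O(m\log m)$ work and $O(\log m)$ depth [8]. A range tree [3] on $m$ weighted points is built by merging in $O(m\log m)$ work and $O(\log^2m)$ depth. It returns the number of points or the least weight in a rectangle in $O(\log^2m)$ work. We also use polylogarithmically many lookup tables, each indexed by at most $\frac12\log n$ bits. Filling all their entries in parallel takes $o(N)$ work and space.

**Packed lists.** We can *concatenate* $t$ bit strings of at most one word each in $O(t)$ work and $O(\log t)$ depth. A prefix sum gives their offsets, each string is shifted into the one or two words it meets, and a segmented prefix sum with bitwise OR combines the parts of each word. Longer strings are first cut into words.

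A *split* stably partitions a packed list of $m$ records of $b=o(\log n)$ bits by one of their bits. We partition chunks of $\Theta(\log n/b)$ records by table lookup and concatenate the results. This takes $O(1+mb/\log n)$ work and $O(\log(m+2))$ depth. Extracting or updating a field in every record has the same cost.

**Sorting.** To sort $m$ records of $O(1)$ words stably by a $\kappa$-bit digit, cut them into batches of $2^\kappa$. In each batch, pack the pairs (digit, index in the batch) and sort them with $\kappa$ splits, least significant bit first. Since $\kappa^2=O(\log n)$, a batch costs $O(2^\kappa)$ work and $O(\log n)$ depth.

Unpacking gives the rank of each record among those with its digit in its batch, and a count for each pair (digit, batch). There are at most $m+2^\kappa$ counts. A prefix sum over them in digit-major order gives every record its destination. Repeating this for each digit proves the next lemma, whose work bound for $b=\Theta(\log n)$ is that of Han and Shen [16].

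**Lemma 2.1.** *For $m=O(n)$ and $b=O(\log n)$, a list of $m$ records can be stably sorted by $b$-bit keys in $O((m+2^\kappa)\lceil b/\kappa\rceil)$ work, $O(\lceil b/\kappa\rceil\log n)$ depth and $O(m+2^\kappa)$ words.*

## 3 Related Work

Shun [27] builds wavelet trees in two ways: by partitioning level by level (levelWT), and by stable sorting (sortWT). Babenko et al. [2] and Munro et al. [26] reach $O(n\log\sigma/\sqrt{\log n})$ sequential time by alternating packed partitioning with sorting, and Shun [28] parallelizes this scheme. Our main loop is the same scheme, in the order used by the wavelet matrix [7]. Packed parallel sorting goes back to Albers and Hagerup [1].

For constant alphabets, Edwards and Vishkin [10] compute the BWT in $O(n)$ work and $O(\log^2n)$ depth. Fuentes-Sepúlveda, Navarro and Nekrich [14] use only $O(n\log\sigma)$ bits, with $O(n\sqrt{\log n})$ work and $O(\log^3n/\log\sigma)$ depth. Labeit et al. [24] study practical parallel FM-index construction. Linear-work parallel LZ77 algorithms are given by Farach and Muthukrishnan [11] and by Shun and Zhao [29].

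The closest work is sequential. Kempa and Kociumaka [20] introduced *string synchronizing sets*, and we take several ideas from them: the rule that defines such a set, the ordering of periodic suffixes, the method for lcp queries, and reading the BWT off a wavelet tree of sampled contexts. We present these in terms of trigger strings, as in prefix-free parsing [4]. Their deterministic choice of the set is a sequential greedy process. We replace it with a parallel search through a small hash family, analyzed as in min-wise hashing [17]. Their LZ77 algorithm [21] uses short local ranks to find minima in packed lists, an idea that we also use. Their later work builds suffix array indexes in the same time [23] and relates all these problems to dictionary matching [22].

Our treatment of long matches uses difference covers [5] and counts pairs of heavy paths in the style of Gagie et al. [15].

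## 4 Parallel BWT Construction

The algorithm needs a set of strings of length $2\tau$, called *triggers*, with three properties. A position at which a trigger occurs is an *anchor*.

- **(S1)** Every substring of $T$ of length at least $3\tau-1$ that contains no trigger is periodic.
- **(S2)** No trigger is periodic.
- **(S3)** There are $O(N)$ anchors.

Section 5 constructs the triggers and anchors. At least one anchor exists, because a substring of length $3\tau-1$ that contains the sentinel is not periodic.

**Heads.** The *offset* $d(i)$ is the least $d\ge0$ such that $i+d$ is an anchor, and $i+d(i)$ is *the anchor of $i$*. We find it in constant work from the list of anchors and a bitmap of them with a prefix count per word. The *head* of $i$ is
$$H(i)=T[i..i+d(i)+2\tau),$$
the shortest prefix of $T[i..]$ that ends with a trigger. If $H(i)$ occurs at $j$, then $H(j)=H(i)$. Hence no head is a proper prefix of another. Positions with different heads are ordered by their heads, and positions with the same head are ordered by their anchors.

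Call a head $H$ *long* if $|H|\ge3\tau$. By (S1), a long head without its last symbol is periodic, with some shortest period $p$. By (S2), the last symbol differs from the symbol $p$ places earlier. The head is *falling* if the last symbol is the smaller of the two, and *rising* otherwise. By (P), the first $3\tau-1$ symbols determine $p$, so a table gives it.

The *key* of $H$ is a triple. Its first component is the first $3\tau-1$ symbols, padded with zeros. Its second is $|H|$ for a falling head, $4n-|H|$ for a rising head, and 0 for a head that is not long. Its third is the last symbol.

Keys have $O(\log n)$ bits and are ordered as the heads are. Indeed, two different heads either differ among their first $3\tau-1$ symbols, or are both long and follow the same periodic string until their last symbols. In the second case falling heads precede rising ones, shorter falling heads come first, and longer rising heads come first. Their common prefix then has length one less than the shorter head.

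**Sorting the anchors.** The *phrase* of an anchor $a$ is $T[a]$ followed by $H(a+1)$. No phrase is a proper prefix of another, and equal phrases put the next anchors at equal distances. So the anchors are ordered as the corresponding rotations of the cyclic sequence of phrases. These rotations are distinct. We rank the phrases with Lemma 2.1, write the sequence of ranks twice, and compute its suffix array and LCP array.

For this we use the algorithm of Kärkkäinen and Sanders [19]. Its recursion shrinks the input by a factor $2/3$ per level. A level performs $O(1)$ stable sorts on $O(\log n)$-bit keys, and its other steps (scans, a merge and range minima) take linear work and $O(\log n)$ depth. We sort with Lemma 2.1 during the $O(\log\log n)$ levels of size above $N/\kappa$, and by comparisons afterwards. The total is $O(N\kappa)$ work and $O(\log^2n)$ depth.

These arrays also answer $\mathrm{lcp}(i,j)$ for $i\ne j$ in constant work. If the heads differ, the answer is the length of their common prefix, found by a word comparison or by the rule above. If they are equal, move to the two anchors and skip equal phrases with one range-minimum query. The next two phrases differ in their first symbols or in their heads. The same construction on the reversed text answers lcs queries.

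**Lemma 4.1.** *Given the anchors, we can sort them lexicographically and prepare for constant-work lcp queries in $O(N\kappa)$ work, $O(\log^2n)$ depth and $O(N)$ words.*

**Buckets.** A position is *shallow* if $d(i)<\Lambda$, and *deep* otherwise. Its *bucket string* is $H(i)$ if it is shallow, and the trigger-free string $T[i..i+\Lambda+2\tau-1)$ if it is deep. Every position at which a bucket string occurs has that bucket string. These positions form a *bucket*, which is therefore an interval of $\mathrm{SA}$.

A bucket string is determined by its length, its first $3\tau-1$ symbols and its last symbol. So there are $O(\Lambda2^{3\tau\lambda})\le n^{1/10}$ buckets. Comparing all pairs from a collection of $n^{1/10}\log^{O(1)}n$ such strings takes only $o(N)$ work and $O(\log n)$ depth.

To find the sizes of the shallow buckets, take for each anchor the longest head of a shallow position with that anchor. The heads of all its shallow positions are exactly the suffixes of this string of length at least $2\tau$. Sort these $O(N)$ strings by key, count equal ones, and add each count to the buckets of the suffixes by the all-pairs method. The sizes of the deep buckets are computed below. Sorting the bucket strings and taking prefix sums then gives the interval of every bucket.

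**Shallow buckets.** A *seed* is a shallow position whose offset is a multiple of $\tau$. There are $O(N)$ seeds. For $0\le r\le\tau$, let $A_r$ list the seeds $s$ in the lexicographic order of the positions $s-r$. We obtain $A_0$ by sorting on (key of the head, rank of the anchor among anchors). The list $A_{r+j}$ is $A_r$ stably sorted by $T[s-r-j..s-r)$.

For $r<\tau$, call $s$ *live at level $r$* if $[s-r,s)$ contains no anchor. In that case $d(s-r)=d(s)+r<\Lambda$, and otherwise $d(s-r)<r$. Thus liveness depends only on the head of $s-r$. The positions $s-r$ of the live seeds are exactly the shallow positions whose offset is $r$ modulo $\tau$.

Let $B_r$ list the symbols $T[s-r-1]$ of the live seeds, in the order of $A_r$. Then $B_r$ is the concatenation, in lexicographic order, of the BWT intervals of the shallow buckets with offset $r$ modulo $\tau$. Prefix sums over bucket sizes locate each interval in $B_r$. Lines 4–9 of Figure 1 compute these sequences in *stages* of $h$ levels.

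```
 1  find the anchors and sort them
 2  compute the SA interval of every bucket
 3  A[0] = the seeds in lexicographic order
 4  for r = 0, h, 2h, ..., τ − h
 5      for each s in A[r], pack a record with T[s−r−h .. s−r) and h liveness bits
 6      for j = 0, ..., h − 1
 7          B[r+j] = the symbols T[s−r−j−1] of the records live at level r+j
 8          stably sort the records by that symbol, using λ splits
 9      A[r+h] = A[r] stably sorted by T[s−r−h .. s−r)
10  compute the ranks of the deep positions that directly follow an anchor
11  concatenate the BWT intervals of all buckets
```
*Figure 1: levelBWT.*

A record has $O(\kappa)$ bits. Lines 6–8 make $O(k)$ passes over the packed list, which takes $O(k\cdot N\kappa/\log n)=O(N)$ work. Lines 5 and 9 also take $O(N)$ work, the latter by Lemma 2.1. The $2^g$ stages therefore take $O(N\kappa)$ work and $O(2^gk\log n)=O(\log^2n)$ depth.

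**Deep buckets.** Consider a deep bucket whose string $X$ has shortest period $p$. Let $i$ be in the bucket. If $i-1$ is not an anchor, then (S1) and (P) give $T[i-1]=X[p-1]$. So the BWT is constant on the bucket, except at positions that directly follow an anchor. At most $n/\Lambda$ anchors have deep positions, so there are at most $n/\Lambda$ exceptions overall. We need their ranks.

For a deep position write $d(i)-\Lambda=up+\rho$ with $0\le\rho<p$. A *column* is the set of deep positions with a given anchor and a given $\rho$. They lie $p$ apart in one periodic string, so they share a bucket and are all falling or all rising. Their *rows* $u$ range over $0,\dots,U-1$, where $U$ is the length of the column. There are at most $\tau n/\Lambda\le n/\log^{10}n$ columns. We list them, sort them by bucket, and add their lengths to get the sizes of the deep buckets and of their falling parts.

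The falling positions of a bucket come first. They are ordered by offset. Two of them with the same offset agree up to their anchors, so ties are broken by the order of the anchors. Number the falling columns of the bucket in order of $\rho$, breaking ties by anchor, and let $U_y$ be the length of column $y$. The positions are then ordered by (row, column). The number of them before row $u$ of column $y$ is
$$\sum_{y'}\min(U_{y'},u)\;+\;\bigl|\{y'<y: U_{y'}>u\}\bigr|. \tag{1}$$
The rising positions are ordered by decreasing offset. Formula (1) applies to them if we count from the end of the bucket and reverse the order of the anchors.

The first term of (1) is found by binary search in the sorted column lengths with prefix sums. The second is a range tree query. The ranks of all exceptions thus take $o(N)$ work and $O(\log^2n)$ depth.

Line 11 concatenates $O(N)$ strings, each a substring of some $B_r$, a run of one symbol, or an exception. This takes $O(N)$ work.

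**Space usage.** The sequences $B_r$ hold at most $n$ symbols in total. Only one stage is active at a time, and every other structure takes $O(N)$ words. Together with Lemma 5.1 below, this proves our first result.

**Theorem 4.2.** *For a packed text with $\log\sigma=O(\sqrt{\log n})$, levelBWT computes the BWT deterministically in $O(n\log\sigma/\sqrt{\log n})$ work, $O(\log^2n)$ depth and $O(n\log\sigma)$ bits of space.*

## 5 Parallel Construction of Synchronizing Sets

A *window* is a string of length $\tau$. It is a *border* if it is not periodic but becomes periodic when its first or last symbol is deleted. Fix a prime $F$ between $2^{\tau\lambda}$ and $2^{\tau\lambda+1}$, and read windows as elements of $\mathbb Z_F$. Given a polynomial $\phi$ of degree at most 4 over $\mathbb Z_F$, define the *value* of a window $V$ to be $\infty$ if $V$ is periodic, $-1$ if it is a border, and $\phi(V)\in[0,F)$ otherwise.

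Following [20], a string of length $2\tau$ is a trigger if the least value among its $\tau+1$ windows is finite and is attained by the first or the last window.

**Correctness.** Property (S2) holds because all windows of a periodic string have value $\infty$.

For (S1), take a substring of length $3\tau-1$ starting at $i$. Among its windows, which start in $[i,i+2\tau)$, let the one at $j$ have least value. Suppose this value is finite. If $j<i+\tau$, a trigger starts at $j$, and otherwise one starts at $j-\tau$. In both cases it lies inside the substring. So all windows of a trigger-free substring of length at least $3\tau-1$ are periodic, and by (P) the substring is periodic.

**Size.** We show that a uniformly random $\phi$ gives $O(n/\tau)$ anchors in expectation.

Two borders that both become periodic on deleting the last symbol are more than $\tau/3-1$ positions apart. Otherwise (P) would make the union of their periodic parts periodic, and this union contains the earlier border. The other kind of border is symmetric. Hence only $O(n/\tau)$ substrings of length $2\tau$ begin or end with a border.

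Consider any other substring of length $2\tau$. It is not a trigger if it contains a border, or if all its windows are periodic. If it has both periodic and non-periodic windows, then it contains a border. We may therefore assume that all its values come from $\phi$.

Let $t=\lfloor\tau/3\rfloor$. Any $t+1$ consecutive windows are distinct, since equal windows at distance at most $t$ are periodic. Condition on the first window having value $x$. The values of the next $t$ windows are uniform and 4-wise independent. The number $Y$ of them below $x$ has mean $\mu=tx/F$ and fourth central moment at most $\mu+3\mu^2$. So $\Pr[Y=0]\le\min(1,4/\mu^2)$.

Averaging over $x$ and bounding the sum by an integral, the first window attains the minimum with probability at most $1/F+4/t=O(1/\tau)$. The same holds for the last window, which proves the claim.

**Choosing the polynomial.** Sort the substrings of length $3\tau$ that start at multiples of $\tau$ with Lemma 2.1, and count equal ones. Each accounts for the substrings of length $2\tau$ at its first $\tau$ positions, or fewer for the last one. There are at most $2^{3\tau\lambda}$ distinct strings, so the frequency of every string of length $2\tau$ follows in $o(N)$ further work.

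Now count the anchors for all $F^5$ polynomials in parallel, using these frequencies. This takes $2^{7\tau\lambda}\log^{O(1)}n=o(N)$ work. The best polynomial satisfies (S3). Finally, tabulate the anchors among the first $\tau$ positions of every string of length $3\tau$, and apply the table at the multiples of $\tau$.

**Lemma 5.1.** *Triggers satisfying (S1)–(S3), and the list and bitmap of anchors, can be computed deterministically in $O(N\kappa)$ work, $O(\log^2n)$ depth and $O(N)$ words.*

## 6 Parallel LZ77 Factorization

The algorithm levelLZ has three steps. It computes $f(i)=\min(\mathrm{LPF}[i],\Lambda)$ for all $i$, packed with $O(\log\log n)$ bits per position. It then finds a short list of intervals that describes all matches of length at least $\Lambda$. Last, it follows the chain of factors. We use the structures of Section 4, including constant-work lcp and lcs queries, and we put $P=\Lambda^3$.

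Some subproblems of size $P$ are solved sequentially by a *tape machine*. This has $O(1)$ tapes and heads, and moves each head by at most one cell per step. Its cells and state have $b$ bits, where $\log\log n\le b=o(\log n)$, and its transitions are computable in polylogarithmic time.

One table lookup performs $t=\Theta(\log n/b)$ steps of such a machine. The table is indexed by the state, the cells within distance $t$ of each head, and the distances between heads whose neighborhoods overlap. So $O(P)$ steps take $O(Pb/\log n)$ work and polylogarithmic depth.

**Reduction to local problems.** Suppose that $\mathrm{SA}$ is cut into intervals, called *pieces*. Let $f'(i)$ be the largest value of $\min(\mathrm{lcp}(i,j),\Lambda)$ over positions $j<i$ in the piece of $i$, or 0 if there are none. Call $i$ *exposed* if
$$f'(i)<\min(\mathrm{lcp}(i,z),\Lambda),$$
where $z$ is the first or the last entry of its piece and $\mathrm{lcp}(i,i)=\infty$.

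Fix $z$ and $\ell\in[1,\Lambda]$. A position that is exposed through $z$ and has $f'(i)=\ell-1$ must be the leftmost position in the piece that shares $\ell$ symbols with $z$. So a piece has at most $2\Lambda$ exposed positions.

Next, suppose that $f(i)>f'(i)$. Let $X=T[i..i+f(i))$, and let $j<i$ be the leftmost occurrence of $X$. Then $j$ is outside the piece of $i$. The $\mathrm{SA}$ interval of $X$ thus meets at least two pieces, and so contains an end of every piece that it meets. Both $f'(i)$ and $f'(j)$ are less than $|X|$, so both positions are exposed.

**Lemma 6.1.** *Each piece has at most $2\Lambda$ exposed positions. If $f(i)>f'(i)$, then $i$ is exposed, and some exposed $j<i$ has $\mathrm{lcp}(i,j)\ge f(i)$.*

**Short labels.** To compute $f'$ on packed records we must compare text positions, which are too long to pack. Ranking them afresh in every stage with Lemma 2.1 would cost $O(N\kappa^2)$ work, which is too much. Instead we shorten them gradually.

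Let $M=\Theta(N)$ be an upper bound on the number of seeds. For $0\le t\le g$ let $K_t=2^{3k2^t}$, so that $K_t\le n^{3/40}\le M$. A *$t$-labeling* of $A_r$ consists of:

- the partition of $A_r$ into *frames* of $K_t$ consecutive entries (the last may be shorter);
- a label in $[0,K_t)$ for each entry, distinct within each frame;
- a partition of the frames into at most $2M/K_t$ *blocks* in total, each of consecutive entries, such that within a block the labels are ordered as the text positions of the seeds.

Sorting each frame of $A_0$ by text position gives a $g$-labeling in $O(N\kappa)$ work, with one block per frame.

Given a $t$-labeling of $A_r$, we compute a $(t-1)$-labeling of $A_{r'}$ for both $r'=r$ and $r'=r+h2^{t-1}$. The list $A_{r'}$ is a stable sort of $A_r$ by at most $k2^{t-1}$ bits, so each old block breaks into at most $2^{k2^{t-1}}$ runs of consecutive entries. The new blocks are these runs, cut at the new frame boundaries. Since $K_t=K_{t-1}^2$, their number is at most
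$$2^{k2^{t-1}}\cdot\frac{2M}{K_t}+\frac{M}{K_{t-1}}\le\frac{2M}{K_{t-1}} .$$
The new label of an entry is its rank when its new frame is stably sorted by old label. This preserves the order of labels within every new block.

All keys have $O(\kappa2^t)$ bits and $K_{t-1}\ge2^\kappa$. By Lemma 2.1 the step takes $O(M2^t)$ work. The recursion performs it $2^{g-t}$ times for each $t$, for a total of $O(M2^gg)$.

**Lemma 6.2.** *We can compute 0-labelings of $A_0,A_h,\dots,A_{\tau-h}$ in $O(N\kappa\log\log n)$ work and polylogarithmic depth.*

**Short matches.** For each stage $r$ we process the frames of $A_r$ independently. An *initial group* is a maximal run of entries that lie in one block and whose positions $s-r$ have the same head. The *groups at level $r+j$*, for $0\le j<h$, divide each initial group according to $T[s-r-j..s-r)$.

The positions $s-r-j$ of a group share a prefix that ends with a trigger. They therefore have the same head, and are all live or all not live. We claim that those of a live group form an interval of $\mathrm{SA}$. For an initial group this holds because $A_r$ represents every position with that head. For a later group, its initial group is also live. Any position that lies lexicographically between two members starts with the same $j$ symbols, and then continues with a position in the interval of the initial group. So it is a member.

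Two members of a live group share at least $r+j$ symbols. Hence neither wraps around before its seed, and their labels are ordered as their text positions.

Each entry is packed into a record of $b=O(\kappa\log\log n)$ bits. The record holds the label, the symbols $T[s-r-h..s-r)$, $h$ result slots of $O(\log\log n)$ bits, and a field $c$. We maintain that each group is contiguous and in lexicographic order. We also maintain that $c$ is $-\infty$ for the first record of a group, and otherwise is the lcp with the preceding record, capped at $\Lambda$. At the start of the stage, $c$ takes one lcp query per entry.

To advance a level, we split on the $\lambda$ bits of the next preceding symbol. Before each split, a record replaces $c$ by the minimum of the fields in a range that ends at itself. The range starts just after the previous record with the same bit, or at the start of the frame if there is none. In a sorted list the lcp of two entries is the minimum of the adjacent values between them, so this gives the correct value for the refined groups. In particular it gives $-\infty$ exactly at the start of each.

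This update costs no more than the split. For each chunk and each bit value, a lookup tells whether the bit occurs and gives the minimum after its last occurrence, or over the whole chunk if it is absent. A segmented prefix minimum carries these values between chunks, and a second lookup updates the records. After the $\lambda$ splits, we add 1 to every finite field and cap it at $\Lambda$.

At each level we cut the list of a frame after every $P$ records. The resulting parts of the live groups are our shallow pieces. Within a piece, the best earlier match of a record is the nearest record with a smaller label on its left or on its right [9]. One scan in each direction finds these, using a stack of records with increasing labels, each stored with its capped lcp to the one below. Running minima give the capped lcp to the two ends of the piece. A tape machine thus handles $P$ records in $O(P)$ steps, and writes $f'$ and an exposed flag into the slot for this level. Results for groups that are not live are ignored.

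A stage makes $O(k)$ passes and costs $O(M+kMb/\log n)=O(N\log\log n)$ work. At its end we unpack the records and identify their seeds by label. The live results of one record belong to consecutive text positions. Ordering these fragments by seed and then by decreasing stage puts them in cyclic text order, so they can be concatenated.

Each deep bucket is one more piece. Its string has length at least $\Lambda$, so $f'=\Lambda$ on it except at its leftmost position, which has $f'=0$ and is exposed. That position is the last row of one of the bucket's columns. We insert these values during the concatenation.

Every position now lies in exactly one piece. A stage has at most $2M/K_0+n^{1/10}$ initial groups, and each yields at most $2^k$ groups per level. Since $K_0=2^{3k}$, $2^k=n^{o(1)}$ and $2^{2k}\ge P$, the total number of pieces is
$$O\bigl(\tau\,(M2^{-2k}+2^kn^{1/10}+M/P)\bigr)=O(n/P).$$
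By Lemma 6.1 there are $O(n/\Lambda^2)$ exposed positions. We extract them and sort them lexicographically by comparisons. For each $\ell\le\Lambda$, a segmented minimum finds the leftmost position in each run that shares $\ell$ symbols. In $O(n/\Lambda)$ work this gives each exposed position its best earlier exposed match, capped at $\Lambda$. By Lemma 6.1, taking the maximum with $f'$ gives $f$.

**Lemma 6.3.** *The packed array of all values $\min(\mathrm{LPF}[i],\Lambda)$ can be computed in $O(N\kappa\log\log n)$ work and polylogarithmic depth.*

**Long matches.** Let
$$D=\{x\in[0,n): x\bmod q=0\ \text{ or }\ x\bmod q^2<q\},$$
so that $|D|=O(n/q)$. For any $i$ and $j$ there is a $\delta\in[0,\Lambda)$ with $(i+\delta)\bmod q^2<q$ and $(j+\delta)\bmod q=0$. It is one of the $q$ consecutive values starting at $(-i)\bmod q^2$.

For $x\in D$, consider the pairs $(\mathrm{lcs}(x,y),\mathrm{lcp}(x,y))$ over $y\in D$ with $y<x$. The pairs that are maximal under coordinatewise comparison are the *corners* of $x$. We show that there are few corners in total.

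Form two compact tries whose leaves are the elements of $D$, one on their reversed left contexts and one on their right contexts. Identify each node with its set of leaves. Call one largest child of each node *heavy* and the others *light*. In each trie a leaf has at most $\log n$ light ancestors, counting itself.

Take a corner of $x$ that is realized by $y$. Let $\alpha$ and $\beta$ be the lowest common ancestors of $x$ and $y$ in the two tries, and let $\alpha'$ and $\beta'$ be their children containing $x$. Different corners of $x$ differ in both coordinates, so they have different $\alpha'$ and different $\beta'$. Hence at most $2\log n$ corners of $x$ have $\alpha'$ or $\beta'$ light.

If both are heavy, then $y$ lies in a light child of $\alpha$ and in a light child of $\beta$. Over all $y$, there are at most $|D|\log^2n$ such pairs $(\alpha,\beta)$. By maximality of the corner, $x$ is the smallest element of $\alpha'\cap\beta$. So the pair $(\alpha,\beta)$ determines both $x$ and the corner. The total number of corners is therefore $O(|D|\log^2n)$.

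To find corners, sort $D$ by left and by right context, and build a range tree on the pairs of ranks, weighted by text position. The conditions $\mathrm{lcs}(x,y)\ge\ell_1$ and $\mathrm{lcp}(x,y)\ge\ell_2$ define a rectangle, found by binary search. In $O(\log^2n)$ work we can thus find some $y<x$ that satisfies them, if one exists.

For each $x\in D$ in parallel, start with $\delta=0$ and repeat the following while $\delta<\Lambda$.

1. Among the $y<x$ in $D$ with $\mathrm{lcs}(x,y)\ge\delta$, maximize $\mathrm{lcp}(x,y)$ and then $\mathrm{lcs}(x,y)$ by two binary searches. Stop if there is no such $y$.
2. Record the interval $[x-\mathrm{lcs}(x,y),\,x+\mathrm{lcp}(x,y))$ with the shift $x-y$, and set $\delta=\mathrm{lcs}(x,y)+1$.

Each completed iteration finds a new corner, and each $x$ has at most $\Lambda$ iterations. The work is $O(|D|\log^5n)=O(N)$, and the depth is polylogarithmic.

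Every recorded interval has an earlier occurrence. So one that starts at or before $i$ ends at or before $e(i)$.

Conversely, let $\mathrm{LPF}[i]\ge\Lambda$ with source $j$. Choose $\delta^*<\Lambda$ such that $x=i+\delta^*$ and $j+\delta^*$ are in $D$. Consider the last iteration for $x$ with $\delta\le\delta^*$. The position $j+\delta^*$ is a candidate in it, so the lcp it finds is at least $\mathrm{LPF}[i]-\delta^*$. The lcs it finds is at least $\delta^*$, since otherwise another such iteration would follow. Its interval therefore contains $[i,e(i))$. We sort the intervals by left end and take prefix maxima of their right ends.

**Lemma 6.4.** *Given constant-work lcp and lcs queries, we can compute $O(n/\log^4n)$ intervals in $O(N)$ work and polylogarithmic depth with the following property. Whenever $\mathrm{LPF}[i]\ge\Lambda$, the value $e(i)$ is the right end of one of them, and a binary search returns $e(i)$ and a source of $i$.*

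**Following the factors.** Cut the text into segments of length $P$. Let $\mathrm{next}(i)=i+\max(1,f(i))$, which is non-decreasing in $i$. Define
$$\mathrm{out}(i)=\begin{cases}i&\text{if } f(i)=\Lambda,\\ \mathrm{next}(i)&\text{if } f(i)<\Lambda\text{ and next}(i)\text{ is beyond the segment of }i,\\ \mathrm{out}(\mathrm{next}(i))&\text{otherwise.}\end{cases}$$
Relative to the start of the segment, these values take $O(\log\log n)$ bits. A tape machine computes them from right to left in $O(P)$ steps, because the head that reads $\mathrm{out}(\mathrm{next}(i))$ only moves left. All segments together take $O(n\log\log n/\log n)$ work.

Let $Z$ consist of the first $\Lambda$ positions of every segment, the right ends of the recorded intervals, and $n$. Then $|Z|=O(n/\log^4n)$. For $z\in Z$ with $z<n$, its *successor* is $\mathrm{out}(z)$ if that lies beyond the segment, and $e(\mathrm{out}(z))$ otherwise. In both cases the successor is in $Z$ and lies later on the chain of factors from $z$.

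By pointer doubling we list the iterated successors of 0, in $O(|Z|\log n)$ work. From each of them, one processor walks factor by factor to the successor, first to count the factors and then to write them. A walk has at most $P$ steps and at most one binary search. Since there are $O(N)$ factors, the walks take $O(N)$ work.

**Sources.** Factors of length at least $\Lambda$ get their sources from Lemma 6.4. Factors at positions with $f>f'$ get them from the computation on exposed positions.

For the rest, we run the stages a second time, adding to each record $h$ bits that mark which of its live positions start a factor. At a marked position with $f'>0$, the tape machine outputs the label of the record and the label of its best match. There are $O(N)$ such pairs. Each is translated to text positions in constant work using the frame's table of labels, and Lemma 2.1 puts them in text order. This completes the algorithm.

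**Theorem 6.5.** *For a packed text with $\log\sigma=O(\sqrt{\log n})$, levelLZ computes the LZ77 factorization, including sources, deterministically in $O(n\log\sigma\log\log n/\sqrt{\log n})$ work and polylogarithmic depth.*

## 7 Extensions

An FM-index [12] consists of the BWT with rank support, together with the ranks of some sampled text positions. We can add both within the bounds of Theorem 4.2.

**Rank support.** Sort the packed BWT with $\lambda$ splits, least significant bit first. Keep the bitmap of each split, with a prefix count per word. This is a wavelet matrix [7], and building it takes $O(N\lambda)=O(N\kappa)$ work. Following an index through the $\lambda$ bitmaps maps the rank of $i$ to the rank of $i-1$ in $O(\lambda)$ work. Following the bits of a given symbol instead performs one step of backward search.

**Samples.** We sample all seeds. We also sample the deep positions for which $d(i)-\Lambda$ is a multiple of $p\lceil\tau/p\rceil$, where $p$ is the period of the bucket. There are $O(N)$ samples, and every interval $[i,i+2\tau)$ contains one.

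A bucket that contains a seed consists entirely of seeds. So $A_0$ and the bucket intervals give the ranks of the seeds.

The deep samples fill every $\lceil\tau/p\rceil$-th row of the columns with $\rho=0$, and these columns come first in the numbering used in (1). For a sample, the second term of (1) therefore counts only the earlier samples in its row, and one sort finds it. The first term equals
$$u\cdot|\{y':U_{y'}\ge u\}|+\sum_{y':\,U_{y'}<u}U_{y'} .$$
We evaluate it for all samples by sorting their rows together with the column lengths, within each bucket and direction, and taking prefix sums. These sorts take $O(N\kappa)$ work.

We store the samples both by position and by rank, and mark their ranks in a bitmap. To evaluate $\mathrm{SA}[x]$, step backwards in the text until the rank is marked. To find the rank of $i$, step backwards from the next sample. Each takes $O(\tau\lambda)=O(\log n)$ work. We also keep the text and the lcp structure of Lemma 4.1.

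**Theorem 7.1.** *For a packed text with $\log\sigma=O(\sqrt{\log n})$, an FM-index can be built deterministically in $O(n\log\sigma/\sqrt{\log n})$ work, $O(\log^2n)$ depth and $O(n\log\sigma)$ bits. It counts the occurrences of a pattern of length $\ell$ in $O(\ell\log\sigma)$ work. It returns each occurrence, or any entry of the suffix array or its inverse, in $O(\log n)$ work, and it answers lcp queries in constant work.*
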